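\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\At}{\widetilde{A}}
\newcommand{\bt}{\tilde{b}}
\newcommand{\Cb}{\bar{C}}
\newcommand{\Hb}{\bar{H}}
\newcommand{\Rb}{\bar{R}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\Vb}{\bar{V}}
\newcommand{\Zb}{\bar{Z}}
\newcommand{\gb}{\bar{g}}
\newcommand{\vb}{\bar{v}}
\newcommand{\xb}{\bar{x}}
\newcommand{\yb}{\bar{y}}
\newcommand{\zb}{\bar{z}}

\title{A short proof of the backward error bound for split-preconditioned FGMRES in four precisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carson and Dau\v{z}ickait\.{e} bounded the backward error of split-preconditioned FGMRES when the coefficient matrix, the two preconditioners, and the remaining operations each have their own precision. We give a short proof of their bound, in which one elementary lemma on modified Gram--Schmidt replaces three external results. We keep their error model, their condition on the right preconditioner, and their condition on the matrix being orthogonalized. Their condition on the Givens sines is not needed. Examples show that the published statement needs two amendments: the stopping tolerance must be of the order of the working precision, and one factor in the bound requires an absolute value in general. Under an additional assumption on the last step or on numerical rank, the same lemma shows that the bound is reached within $n$ iterations.
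\end{abstract}

\section{Introduction}
Let $A\in\mathbb{R}^{n\times n}$ be nonsingular and let $b\in\mathbb{R}^n$. Given nonsingular preconditioners $M_L$ and $M_R$, the system $Ax=b$ is equivalent to
\begin{equation}\label{eq:system}
 M_L^{-1}AM_R^{-1}\tilde{x}=M_L^{-1}b,\qquad x=M_R^{-1}\tilde{x}.
\end{equation}
Algorithm~\ref{alg} applies flexible GMRES (FGMRES) \cite{Saad} with modified Gram--Schmidt (MGS) orthogonalization to \eqref{eq:system}. It uses unit roundoffs $u_A$, $u_L$, and $u_R$ for operations with $A$, $M_L$, and $M_R$, and $u$ for everything else. Its backward error was bounded by Carson and Dau\v{z}ickait\.{e} \cite[Theorem 2.1]{CD}.

Their proof extends the analyses of right-preconditioned FGMRES by Arioli, Duff, Gratton, and Pralet \cite{ADGP} and by Arioli and Duff \cite{AD}, and it inherits three ingredients from them. The first is the theorem of Bj\"orck and Paige \cite{BP}, proved through an equivalence with Householder QR, that the triangular factor computed by MGS is the exact factor of a nearby matrix. The second is the bound of Giraud and Langou \cite{GL} on the conditioning of the computed basis. The third is an analysis of the least squares residual in terms of the computed Givens sines. More recently, Buttari, Higham, Mary, and Vieubl\'e \cite{BHMV} and Carson and Ma \cite{CM} have given frameworks that cover many GMRES variants under different hypotheses. These build on the analysis of MGS-GMRES by Paige, Rozlo\v{z}n\'{\i}k, and Strako\v{s} \cite{PRS}, which uses the Householder equivalence and relates least squares residuals to singular values of scaled matrices.

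The proof given here needs none of these results. Suppose that MGS computes $V$ and $R$ from a matrix $C$, and write $V^TV=I+T+T^T$ with $T$ upper triangular. A telescoping sum shows that $C-VR$ and $TR$ are both of the size of the rounding errors. This observation is due to Bj\"orck \cite{Bj}, and Gratton, Simon, Titley-Peloquin, and Toint \cite{GSTT} used it for GMRES with inexact inner products. In those works one goes on to multiply by $R^{-1}$ and to require that $T$ be small. We use instead the inequality
\begin{equation}\label{eq:idea}
 \bigl|\,\|Vt\|-\|t\|\,\bigr|\le 2\|Tt\|,
\end{equation}
which holds however large $T$ is. Taking for $t$ the least squares residual bounds the true residual. Taking for $t$ the least squares solution bounds that solution in terms of the iterate. The theorem follows from these two estimates.

Section~\ref{sec:analysis} states the result and compares it with the published one. Section~\ref{sec:examples} gives three small examples concerning the hypotheses, and Section~\ref{sec:conclusions} concludes. The whole proof of the theorem is in Appendix~\ref{app:main}. Appendix~\ref{app:steps} treats the separate question of the iteration count.

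\begin{algorithm}[t]
\caption{Four-precision FGMRES for \eqref{eq:system}, as in \cite{CD}}\label{alg}
\begin{algorithmic}
\Require $A$, $b$, $M_L$, $M_R$, initial guess $x_0$, tolerance $\tau$
\State $r_0=M_L^{-1}b-M_L^{-1}(Ax_0)$ \Comment{$u_A$, $u_L$, $u$}
\State $\beta=\|r_0\|$; $v_1=r_0/\beta$ \Comment{$u$}
\For{$k=1,2,\dots$}
\State $z_k=M_R^{-1}v_k$; $w=M_L^{-1}(Az_k)$ \Comment{$u_R$, $u_A$, $u_L$}
\For{$i=1,\dots,k$}
\State $h_{i,k}=v_i^Tw$; $w=w-h_{i,k}v_i$ \Comment{$u$}
\EndFor
\State $h_{k+1,k}=\|w\|$ \Comment{$u$}
\State $y_k=\arg\min_y\|\beta e_1-H_ky\|$, where $H_k=(h_{i,j})\in\mathbb{R}^{(k+1)\times k}$ \Comment{$u$}
\State \textbf{if} $\|\beta e_1-H_ky_k\|\le\tau\beta$ \textbf{then return} $x_k=x_0+[z_1,\dots,z_k]\,y_k$ \Comment{$u$}
\State $v_{k+1}=w/h_{k+1,k}$ \Comment{$u$}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Finite precision analysis}\label{sec:analysis}
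Bars mark computed quantities, $\|\cdot\|$ is the 2-norm, and $\kappa(B)=\|B\|\|B^\dagger\|$. Put $\At=M_L^{-1}A$ and $\bt=M_L^{-1}b$. Each arithmetic operation and square root in the working precision has relative error at most $u$, and there is no overflow or underflow.

For the other operations we adopt the model of \cite{CD}, which follows Vieubl\'e \cite{Vi}. The preconditioners satisfy
\begin{align}
 fl(M_L^{-1}w)&=(M_L^{-1}+\Delta M_L)w, & |\Delta M_L|&\le c(n)u_LE_L,\label{eq:ML}\\
 fl(M_R^{-1}w)&=(M_R^{-1}+\Delta M_R)w, & |\Delta M_R|&\le c(n)u_RE_R,\label{eq:MR}
\end{align}
where the perturbations may depend on $w$. Products with $\At$ are computed as $(M_L^{-1}+\Delta M_L)(A+\Delta A)z$. Let $u_A\psi_A$ and $u_L\psi_L$ be the largest values of $\|M_L^{-1}\Delta Az\|/(\|\At\|\|z\|)$ and $\|\Delta M_LAz\|/(\|\At\|\|z\|)$ over the products formed. Then
\begin{equation}\label{eq:matvec}
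 \|fl(\At z)-\At z\|\lesssim(u_A\psi_A+u_L\psi_L)\|\At\|\|z\|,\qquad z=\xb_0,\zb_1,\dots,\zb_k,
\end{equation}
where, as in \cite{CD}, $\lesssim$ omits the second order term $\Delta M_L\Delta Az$. We omit nothing else: if \eqref{eq:matvec} holds with $\le$, then so do all our bounds. For the right-hand side, let $\lambda\ge0$ be any number such that
\begin{equation}\label{eq:lambda}
 \|fl(M_L^{-1}b)-\bt\|\le c(n)u_L\lambda\|\bt\|.
\end{equation}
Since $b=M_L\bt$, assumption \eqref{eq:ML} always permits $\lambda=\|E_L|M_L|\|$. Throughout, $X=O(Y)$ means that $|X|$ is at most $Y$ times a fixed polynomial in $n$, $k$, and $c(n)$. No limit is implied.

In $k$ steps, the algorithm applies MGS to
\[
 \Cb^{(k)}=[a_0,a_1,\dots,a_k],\qquad a_0=\bar{r}_0,\quad a_j=fl(\At\zb_j),
\]
and produces $\Vb_{k+1}=[\vb_1,\dots,\vb_{k+1}]$ and the square upper triangular matrix $\Rb_k=[\bar\beta e_1,\Hb_k]$. If the algorithm stops before forming $\vb_{k+1}$, we define this vector by the same rounded division, or as any unit vector when $\bar h_{k+1,k}=0$. We write
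\[
 \Zb_k=[\zb_1,\dots,\zb_k],\qquad \xb_k=fl(\xb_0+\Zb_k\yb_k),\qquad \alpha_k=\|\bar\beta e_1-\Hb_k\yb_k\|.
\]
Errors in a linear combination of the $a_j$ with coefficients $g=(g_0,g_1,\dots)^T$ are measured against
\[
 N(g)=\sum\nolimits_j\|a_j\|\,|g_j|.
\]

The proof retains the four stages of \cite{ADGP,CD}: MGS, the least squares problem, the computation of $\xb_k$, and the bound on $\yb_k$. It gives the following result.

\begin{theorem}\label{th:main}
Assume \eqref{eq:ML}--\eqref{eq:lambda}. Suppose that $\Cb^{(k-1)}$ has full column rank, that
\begin{equation}\label{eq:kappa}
 18.53\,n^{3/2}u\,\kappa(\Cb^{(k-1)})<0.1,
\end{equation}
and that, with $c_{13}(n,k)=k\max\{3k,2c(n)\}$,
\begin{equation}\label{eq:rho}
 \rho:=1.3\,c_{13}(n,k)\|M_R\|\left(u\|\Zb_k\|+u_R\|E_R\|\right)<1.
\end{equation}
Define
\begin{align*}
 \zeta_1&=(u+u_L\lambda)\|\bt\|,\\
 \zeta_2&=(u+u_A\psi_A+u_L\psi_L)\|\At\|\left(\|\Zb_k\|\|M_R(\xb_k-\xb_0)\|+\|\xb_0\|\right).
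\end{align*}
Then, however $\yb_k$ was obtained,
\begin{equation}\label{eq:general}
 \|\bt-\At\xb_k\|\lesssim\alpha_k+\frac{1.3\,c(n,k)}{1-\rho}(\zeta_1+\zeta_2),
\end{equation}
where $c(n,k)=O(1)$. If $\xb_k$ is returned by Algorithm~\ref{alg} with $\tau=O(u)$, then, with a larger $c(n,k)=O(1)$,
\begin{equation}\label{eq:residual}
 \|\bt-\At\xb_k\|\lesssim\frac{1.3\,c(n,k)}{1-\rho}(\zeta_1+\zeta_2),
\end{equation}
and hence the normwise relative backward error for $\At x=\bt$ satisfies
\begin{equation}\label{eq:backward}
 \frac{\|\bt-\At\xb_k\|}{\|\bt\|+\|\At\|\|\xb_k\|}\lesssim\frac{1.3\,c(n,k)}{1-\rho}\,\zeta,
 \qquad \zeta:=\frac{\zeta_1+\zeta_2}{\|\bt\|+\|\At\|\|\xb_k\|}.
\end{equation}
\end{theorem}

\subsection{Comparison with the published statement}
Bounds \eqref{eq:residual} and \eqref{eq:backward} are the conclusions of \cite[Theorem 2.1]{CD}. That theorem also assumes $2.12(n+1)u<0.01$, the condition $|\bar s_k|<1-u$ on the Givens sines, and \eqref{eq:kappa} for the matrix of step $k$ itself. We need none of these. In two places we amend the printed statement, which would otherwise fail in the error model (see Section~\ref{sec:examples}).
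\begin{itemize}
\item \emph{The tolerance.} The statement in \cite{CD} does not mention $\tau$. Its proof discards the least squares residual, and its experiments use $\tau=4u$. We state the requirement $\tau=O(u)$, and \eqref{eq:general} covers all other tolerances.
\item \emph{The factor $\lambda$.} The proof in \cite{CD} uses \eqref{eq:lambda} with $\lambda=\|E_LM_L\|$. Whenever that inequality holds, Theorem~\ref{th:main} gives exactly the printed $\zeta_1$. It does not follow from \eqref{eq:ML}, which yields $\|E_L|M_L|\|$.
\end{itemize}

The remaining differences concern conventions. In \cite{CD}, condition \eqref{eq:kappa} is printed without the bar and with full rank left implicit. It is used there, as here, for the matrix that MGS actually receives, and the two values of $u\kappa$ agree to first order. The constants $c_{13}(n,k)$ and $c(n,k)$ are unspecified in \cite{CD}. Ours absorb a factor $\sqrt{k}$, because we prove $\|\Vb_k^\dagger\|\le1.3\sqrt{k}$ where \cite{CD} uses the bound $1.3$.

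\subsection{Reaching the bound within $n$ iterations}
The proof in \cite{CD} also asserts that the least squares residual reaches zero for some $k\le n$. In floating point arithmetic $\bar h_{n+1,n}$ need not vanish, and Section~\ref{sec:examples} shows that some further assumption is needed. We give two options. The first enforces termination at step $n$ and keeps the hypotheses of Theorem~\ref{th:main}. The second leaves the iterates unchanged and replaces \eqref{eq:kappa} by a rank condition. Its choice of $k$ is a version of the ``key dimension'' of \cite{BHMV}, which goes back to \cite{PRS}.

\begin{proposition}\label{prop:steps}
Assume \eqref{eq:ML}--\eqref{eq:lambda}, disregard the stopping test, and compute $\yb_k$ by Givens rotations and back substitution. Then \eqref{eq:residual} and \eqref{eq:backward} hold in each of the following cases.
\begin{itemize}
\item[(a)] The hypotheses of Theorem~\ref{th:main} on $\Cb^{(k-1)}$ and $\rho$ hold with $k=n$, and $\yb_n$ is computed, without division by zero, after replacing $\bar h_{n+1,n}$ by zero.
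\item[(b)] We have $185n^{3/2}u<1$ and $\bar r_0\ne0$, and $k$ is the first index such that $\|\Cb^{(k)}g\|\le185nuN(g)$ for some $g\ne0$. (This index exists and is at most $n$.) At this index, \eqref{eq:rho} holds and $W_k=[a_1,\dots,a_k]$ has full column rank with $c'(n)u\kappa(W_k)\le1$, where $c'(n)$ is a suitable fixed polynomial.
\end{itemize}
\end{proposition}

\section{Examples: the role of the hypotheses}\label{sec:examples}
These examples concern the error model of Section~\ref{sec:analysis}, not a particular floating point format. In each of them $n=2$, $M_R=I$, $E_R=0$, $\xb_0=0$, and every operation not mentioned is exact. For small $u$ they satisfy the conditions of \cite{CD} on $\kappa$, on $\rho$, and on the sines. Let $G=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$.

\emph{The tolerance.} Take $M_L=I$, $A=G$, $b=e_1$, and $\tau=3/4$. The algorithm stops at $k=1$ with residual norm $1/\sqrt2$, whereas $\zeta_1+\zeta_2=O(u)$.

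\emph{The factor $\lambda$.} Take $u_L=u$, $c(n)\ge1$, $\tau=4u$, and
\[
 M_L=\begin{bmatrix}1&1\\-1&-1+u\end{bmatrix},\qquad
 E_L=\frac1u\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad A=M_LG,\qquad b=M_Le_1.
\]
Then $\|E_LM_L\|=\sqrt2$, but \eqref{eq:ML} allows $\Delta M_L=e_1e_1^T$ when $M_L^{-1}$ is applied to $b$. In that case the algorithm solves $Gx=2e_1$, so $\|\bt-\At\xb_2\|=1$. With $\lambda=\|E_LM_L\|$ the bound would be $O(u)$.

\emph{The iteration count.} Take $M_L=I$, $b=e_1$, and $\delta=u+4u^{3/2}$. A single rounding error in $\bar h_{1,2}$ gives
\[
 A=\begin{bmatrix}1&2(1+\phantom{\delta}0)\\1&2(1+\delta)\end{bmatrix}
  =\begin{bmatrix}1&2\\1&2+2\delta\end{bmatrix},\qquad
 \Hb_2=\begin{bmatrix}1&2+2u\\1&2+2\delta\\0&2u\end{bmatrix}.
\]
The sines have moduli $1/\sqrt2$ and $(1+8u)^{-1/2}<1-u$, and $\|\xb_k\|=O(u^{-1/2})$ for $k=1,2$. Thus $\zeta_1+\zeta_2=O(u^{1/2})$. The two entries of $b-A\xb_k$ differ by $1+O(u^{1/2})$, so \eqref{eq:residual} holds at no step $k\le n$. The stopping test with $\tau=O(u)$ is not passed at these steps, in agreement with Theorem~\ref{th:main}.

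\section{Concluding remarks}\label{sec:conclusions}
The four-precision bound needs only two facts about MGS: the computed factors reproduce the input, and each projection leaves a vector nearly orthogonal to the basis vector just used. Inequality \eqref{eq:idea} turns these facts into both estimates that the theorem requires. It is not necessary to construct a nearby orthonormal basis or to show that the computed basis is nearly orthonormal. The method used for the least squares problem matters only for the iteration count.

\appendix
\section{Proof of Theorem~\ref{th:main}}\label{app:main}
We quote only the standard bounds of \cite[Section 3.1]{Hi}. With $\gamma_m=mu/(1-mu)$, a product of $m$ factors $(1+\delta_i)^{\pm1}$, $|\delta_i|\le u$, differs from $1$ by at most $\gamma_m$, and $|fl(x^Ty)-x^Ty|\le\gamma_m|x|^T|y|$ for $x,y\in\mathbb{R}^m$.

Full column rank implies $k\le n$. Hence $N(g)\le\sqrt n\,\|\Cb^{(k-1)}\|\|g\|\le\sqrt n\,\kappa(\Cb^{(k-1)})\|\Cb^{(k-1)}g\|$ for $g\in\mathbb{R}^k$, and \eqref{eq:kappa} gives
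\begin{equation}\label{eq:rank}
 185n^{3/2}u<1,\qquad \|\Cb^{(k-1)}g\|>185nuN(g)\quad\text{for all }g\ne0.
\end{equation}
The hypotheses on $\Cb^{(k-1)}$ are used only through \eqref{eq:rank}.

\subsection{Left preconditioner}
\subsubsection{Stage 1: MGS}
The following lemma makes no assumption on the conditioning of $\Cb^{(m)}$.

\begin{lemma}\label{lem:mgs}
Let $185n^{3/2}u<1$ and $0\le m\le n$. For every $g\in\mathbb{R}^{m+1}$, the vector $t=\Rb_mg$ satisfies
\[
 \|\Cb^{(m)}g-\Vb_{m+1}t\|\le5nuN(g),\qquad
 \bigl|\,\|\Vb_{m+1}t\|-\|t\|\,\bigr|\le50\sqrt{m+1}\,nuN(g).
\]
\end{lemma}

\begin{proof}
Fix a column $a=a_j$, and let $h=(h_1,\dots,h_{j+1},0,\dots,0)^T$ be the corresponding column of $\Rb_m$. Put $w_0=a$, let $w_i$ be the computed vector after the projection against $\vb_i$ for $1\le i\le j$, and put $w_{j+1}=0$. We first check the one-step bounds
\begin{equation}\label{eq:local}
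 |h_i|\le1.2\|a\|,\qquad \|w_{i-1}-h_i\vb_i-w_i\|\le2.5u\|a\|,\qquad |\vb_i^Tw_i|\le16nu\|a\|
\end{equation}
for $1\le i\le j+1$.

Let $\gamma=6nu<0.033$. Normalization gives $|\|\vb_i\|^2-1|\le\gamma_{n+4}\le\gamma$, so $0.98\le\|\vb_i\|\le1.02$. For $i\le j$, put $\omega=\|w_{i-1}\|$ and $p=w_{i-1}-h_i\vb_i$. The inner product bound $|h_i-\vb_i^Tw_{i-1}|\le\gamma\omega$ gives $|h_i|\le1.1\omega$, and
\begin{align*}
 |\vb_i^Tp|&=\bigl|(\vb_i^Tw_{i-1}-h_i)+h_i(1-\|\vb_i\|^2)\bigr|\le2.1\gamma\omega,\\
 \|p\|^2&\le\omega^2+(\vb_i^Tp)^2/\|\vb_i\|^2\le(1+5\gamma^2)\omega^2,\\
 \|w_i-p\|&\le u\|p\|+u(1+u)\|h_i\vb_i\|\le2.2u\omega.
\end{align*}
The middle line holds because $p$ and $w_{i-1}$ have the same component orthogonal to $\vb_i$. Consequently every $w_i$ has norm at most $(1+2.5\gamma^2+2.2u)^n\|a\|\le1.02\|a\|$, and \eqref{eq:local} follows for $i\le j$. For $i=j+1$ it follows from $\|w_j-h_{j+1}\vb_{j+1}\|\le u\|w_j\|$.

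Summing the middle bound of \eqref{eq:local} over the steps after step $i$ gives
\begin{equation}\label{eq:tail}
 \Bigl\|w_i-\sum_{l>i}h_l\vb_l\Bigr\|\le2.5(n+1)u\|a\|\le5nu\|a\|,\qquad 0\le i\le j+1.
\end{equation}
For $i=0$ this reads $\|a-\Vb_{m+1}h\|\le5nu\|a\|$. Combining the columns with coefficients $g_j$ proves the first claim.

Now write $\Vb_{m+1}^T\Vb_{m+1}=I+T+T^T$ with $T$ upper triangular. Then
\[
 (Th)_i=\tfrac12(\|\vb_i\|^2-1)h_i+\vb_i^T\sum_{l>i}h_l\vb_l .
\]
This is zero for $i>j+1$. Otherwise, by \eqref{eq:local} and \eqref{eq:tail}, its modulus is at most $(3.6+16+5.1)nu\|a\|$. Combining the columns again,
\begin{equation}\label{eq:T}
 \|Tt\|\le25\sqrt{m+1}\,nuN(g).
\end{equation}
Finally,
\[
 \bigl|\,\|\Vb_{m+1}t\|^2-\|t\|^2\bigr|=2|t^TTt|\le2\|Tt\|\left(\|\Vb_{m+1}t\|+\|t\|\right).
\]
This proves \eqref{eq:idea}, and with it the second claim.
\end{proof}

\subsubsection{Stage 2: Least squares}
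Let $\gb=(1,-\yb_k^T)^T$, so that $\alpha_k=\|\Rb_k\gb\|$. Lemma~\ref{lem:mgs} with $m=k$ gives
\begin{equation}\label{eq:Cg}
 \|\Cb^{(k)}\gb\|\le\alpha_k+O(uN(\gb)).
\end{equation}
By \eqref{eq:local}, the column of $\Rb_k$ that corresponds to $a_j$ has norm $O(\|a_j\|)$. Hence $\bar\beta=O(N(\gb))$, and evaluating $\alpha_k$ in precision $u$ incurs an error $O(uN(\gb))$. If the stopping test is passed with $\tau=O(u)$, we therefore have
\begin{equation}\label{eq:alpha}
 \alpha_k=O(uN(\gb)).
\end{equation}

\subsubsection{Stage 3: Computing $\xb_k$}
Set
\[
 S=\|\xb_0\|+\|\Zb_k\|\|\yb_k\|_1,\qquad \Omega=\zeta_1+(u+u_A\psi_A+u_L\psi_L)\|\At\|S .
\]
Each entry of $\xb_k$ is an inner product of length $k+1$, so
\begin{equation}\label{eq:x}
 \xb_k=\xb_0+\Zb_k\yb_k+\delta x,\qquad\|\delta x\|\le\gamma_{k+1}S\le3kuS.
\end{equation}
Write $a_0=\bt-\At\xb_0+f_0$ and $a_j=\At\zb_j+f_j$ for $j\ge1$. By \eqref{eq:matvec}, \eqref{eq:lambda}, and the one rounded subtraction in $a_0$, the sum $F=\sum_j\|f_j\||\gb_j|$ is $O(\Omega)$. Hence also $uN(\gb)\le u(\|\bt\|+\|\At\|S+F)=O(\Omega)$. The identity
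\[
 \bt-\At\xb_k=\Cb^{(k)}\gb-\sum\nolimits_j\gb_jf_j-\At\,\delta x
\]
and \eqref{eq:Cg} now give
\begin{equation}\label{eq:Omega}
 \|\bt-\At\xb_k\|\lesssim\alpha_k+O(\Omega).
\end{equation}
Whenever \eqref{eq:alpha} holds, $\alpha_k$ is itself $O(\Omega)$. It remains to bound $S$.

\subsection{Right preconditioner}
Apply Lemma~\ref{lem:mgs} with $m=k-1$. Its first bound and \eqref{eq:rank} give $\|\Vb_k\Rb_{k-1}g\|>180nuN(g)$ for $g\ne0$. In particular $\Rb_{k-1}$ is nonsingular, so every $y\in\mathbb{R}^k$ has the form $\Rb_{k-1}g$. The second bound of the lemma then gives
\begin{equation}\label{eq:V}
 \|y\|\le\Bigl(1+\frac{50\sqrt k}{180}\Bigr)\|\Vb_ky\|\le1.3\sqrt k\,\|\Vb_ky\|.
\end{equation}
Thus $\|\yb_k\|_1\le1.3k\|\Vb_k\yb_k\|$. By \eqref{eq:MR}, $\|\vb_j-M_R\zb_j\|\le2c(n)u_R\|M_R\|\|E_R\|$. Together with \eqref{eq:x} this yields
\[
 \|\yb_k\|_1\le1.3k\Bigl(\|M_R(\xb_k-\xb_0)\|+3ku\|M_R\|S+2c(n)u_R\|M_R\|\|E_R\|\|\yb_k\|_1\Bigr).
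\]
Multiply by $\|\Zb_k\|$, add $\|\xb_0\|$, and use $\|\Zb_k\|\|\yb_k\|_1\le S$ to obtain
\[
 S\le\|\xb_0\|+1.3k\|\Zb_k\|\|M_R(\xb_k-\xb_0)\|+\rho S .
\]
Since $\rho<1$, it follows that $\Omega\le1.3k(\zeta_1+\zeta_2)/(1-\rho)$. Substituting in \eqref{eq:Omega} proves \eqref{eq:general}. It also proves \eqref{eq:residual} and \eqref{eq:backward} whenever \eqref{eq:alpha} holds, and in particular for the output of the algorithm with $\tau=O(u)$. \qed

\section{Proof of Proposition~\ref{prop:steps}}\label{app:steps}
By Appendix~\ref{app:main}, it suffices to verify \eqref{eq:rank} and \eqref{eq:alpha}. We use two textbook facts \cite[Theorems 19.10 and 8.5]{Hi}. Givens QR computes the exact triangular factor of a matrix whose columns have relative perturbations $O(u)$. Back substitution solves exactly a triangular system whose matrix entries have relative perturbations $O(u)$. Applied to $[\Hb_k,\bar\beta e_1]$, these facts give a matrix $\Rh$ such that
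\begin{equation}\label{eq:givens}
 \gb\ \text{ minimizes }\|\Rh g\|\text{ subject to }g_0=1,\qquad
 \|(\Rh-\Rb_k)g\|=O(uN(g))\ \text{ for all }g.
\end{equation}
The residual norm supplied by the rotations is $\|\Rh\gb\|$. Thus \eqref{eq:alpha}, and with it Theorem~\ref{th:main}, also holds when that number is used in the stopping test.

\emph{(a)} Here \eqref{eq:rank} holds by assumption. Let $t=\Rb_n\gb$, where $\Rb_n$ contains the unmodified $\bar h_{n+1,n}$, and let $t'$ consist of the first $n$ entries of $t$. Then $t'$ is the residual of the square system that was solved, so $\|t'\|=O(uN(\gb))$ by the same two facts. The first $n$ entries of $Tt$ form the vector $T't'+t_{n+1}\Vb_n^T\vb_{n+1}$, where $T'$ is the leading block of $T$ and $\|T'\|=O(1)$. By \eqref{eq:T},
\[
 |t_{n+1}|\,\|\Vb_n^T\vb_{n+1}\|=O(uN(\gb)).
\]
Since $\Vb_n$ is square, \eqref{eq:V} gives $\|\Vb_n^T\vb_{n+1}\|\ge0.98/(1.3\sqrt n)$. Hence $\alpha_n=\|t\|=O(uN(\gb))$.

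\emph{(b)} The second inequality in \eqref{eq:rank} holds for $\Cb^{(0)}$. As long as it holds, the triangular factor is nonsingular and the next MGS step can be taken. It cannot hold for $\Cb^{(n)}$, which has a null vector. So the index $k$ exists, $1\le k\le n$, and \eqref{eq:rank} holds.

By Lemma~\ref{lem:mgs} and \eqref{eq:givens}, there is $\eta=O(u)$, $\eta\ge185nu$, such that any two of $\|\Cb^{(k)}g\|$, $\|\Rb_kg\|$, and $\|\Rh g\|$ differ by at most $\eta N(g)$ for all $g$. Choose $c'(n)$ so that $c'(n)u\ge5\sqrt n\,\eta$. For every $d$ with $d_0=0$, the assumption on $W_k$ gives $\|\Cb^{(k)}d\|\ge5\eta N(d)$, and so $\|\Rh d\|\ge4\eta N(d)$. The same estimate, with only the perturbation caused by the rotations, shows that back substitution meets no zero pivot.

Take $g\ne0$ with $\|\Cb^{(k)}g\|\le\eta N(g)$. Then $g_0\ne0$ by the preceding paragraph, and we scale so that $g_0=1$. The minimizing property of $\gb$ gives
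\[
 \|\Rh\gb\|^2+\|\Rh(g-\gb)\|^2=\|\Rh g\|^2\le\bigl(2\eta N(g)\bigr)^2 .
\]
The second term shows that $N(g-\gb)\le N(g)/2$, so $N(g)\le2N(\gb)$. The first term then gives $\alpha_k\le\|\Rh\gb\|+\eta N(\gb)\le5\eta N(\gb)$, which is \eqref{eq:alpha}. \qed

\end{document}
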